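\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Vb}{\mathcal{V}_{\mathrm b}}
\newcommand{\Bb}{B_{\mathrm b}}
\newcommand{\Bi}{B_{\mathrm{int}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\lcm}{lcm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[An Exact Criterion for Kron Reduction]{An Exact Criterion for Kron Reduction of\\ Generalized Electrical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

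\begin{abstract}
Caliskan and Tabuada showed that a network of linear differential components with nonnegative coefficients can be Kron reduced in the time domain when it is homogeneous. We replace homogeneity by a necessary and sufficient condition, which also describes all the reduced networks. For rational data, with at most one or at most two edges allowed between terminals, reducibility is decidable in polynomial time at order one and is NP-hard at every higher order. We also give a linear sufficient condition, strictly weaker than homogeneity, and apply the results to meshed RL networks and to radial networks.
\end{abstract}

\maketitle

\section{Introduction}

A power network is usually driven and observed at only a few of its buses. Kron reduction removes the other buses and joins the remaining ones by equivalent lines, as when a $Y$ circuit is replaced by a $\Delta$ circuit. For phasors this amounts to taking a Schur complement. During a transient, however, the lines obey differential equations, and an equivalent network must admit exactly the same terminal trajectories. Such a network need not exist.

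Caliskan and Tabuada \cite{CT} asked when it does. In their setting each edge $k$ obeys a law $p_k(\frac{d}{dt})I_k=q_k(\frac{d}{dt})V_k$, where $p_k$ and $q_k$ are nonzero polynomials of degree at most $\nu$ with nonnegative coefficients. The reduced network must be of the same kind, with the same $\nu$. Their main theorem states that the reduction exists for \emph{homogeneous} networks, that is, when
\begin{equation}\label{hom}
\dim\operatorname{span}\{p_1,\dots,p_e\}=\dim\operatorname{span}\{q_1,\dots,q_e\}=1.
\end{equation}
They also noted that \eqref{hom} is not necessary.

This paper answers their question for all such networks. Theorem~\ref{main} gives a necessary and sufficient condition, which is a finite test. Theorem~\ref{linear} gives a system of linear equations that is sufficient for reducibility and strictly weaker than \eqref{hom}. When every $p_k$ has degree $\nu$, this system characterizes the existence of a reduction whose polynomials $\hat p_k$ are all proportional. Theorem~\ref{complexity} shows that, for rational data and with at most one or at most two edges between terminals, the general question is decidable in polynomial time for $\nu\le1$ and is NP-hard for every $\nu\ge2$. As in the main theorem of \cite{CT}, no current is injected at the eliminated vertices.

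Kron reduction of resistive networks is treated in \cite{DB,vdS}, and the terminal behavior of RLC circuits in \cite{VW}. For dynamic networks, \cite{DJDH} reduces the admittance matrix, which in general does not determine the behavior \cite{HB}. For inhomogeneous RL networks, \cite{FTRF} constructs approximate reductions. The closest exact result after \cite{CT} is due to Singh, Dhople, D\"orfler and Giannakis \cite{SDDG}, who eliminate the internal voltages of any RL network with positive inductances. Their reduced model is a state space system rather than a network on the terminals, so it leaves the question of \cite{CT} open. Our tools are behavioral systems theory \cite{Oberst,PW}, generalized splines on graphs \cite{GPT,AS}, barycentric and parallel drawings \cite{Tutte,Whiteley}, and the hardness of graph balancing \cite{AJMOZ,EKS}.

\section{Notation and Definitions}

We write $D=\frac{d}{dt}$, and all signals are smooth real functions on $\R$. The set of nonzero polynomials of degree at most $\nu$ with nonnegative coefficients is denoted by $\R^+_\nu[s]$. Its elements are positive for $s>0$. Greatest common divisors and least common multiples are monic. The $j$th unit vector is $\delta_j$, and $\bm 1$ is the vector of ones.

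The graphs of networks are connected, oriented and loopless, and they may have parallel edges. The incidence matrix of a graph with $v$ vertices and $e$ edges is denoted by $B\in\R^{v\times e}$.

A submodule $M\subseteq\R[s]^n$ of rank $n$ is free. We write $\det M$ for the determinant of a basis, scaled to be monic. If $M\subseteq M'$, then $\det M'$ divides $\det M$, and the two are equal if and only if $M=M'$.

We use the following standard facts of behavioral systems theory.

\begin{lemma}[\cite{Oberst,PW}]\label{behaviors}
Let $R$ be a real polynomial matrix and let $\mathcal B$ be the set of smooth solutions of $R(D)x=0$. A polynomial row $\rho$ satisfies $\rho(D)x=0$ for all $x\in\mathcal B$ if and only if it is an $\R[s]$-linear combination of the rows of $R$. The projection of $\mathcal B$ onto a subset of the coordinates is again the solution set of such a system.
\end{lemma}

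Suppose that each edge $k$ of a graph carries a nonzero polynomial $p_k$. Following \cite{GPT}, a \emph{spline} is a vector $\varphi\in\R[s]^v$ such that $p_k$ divides $(B^T\varphi)_k$ for every $k$. The determinant of the module of splines is computed in \cite{AS} in terms of trails. We need it in terms of spanning trees.

\begin{lemma}\label{splinedet}
The module of splines of a connected graph has determinant $\lcm_T\prod_{k\in T}p_k$, where $T$ ranges over the spanning trees.
\end{lemma}

\begin{proof}
Fix an irreducible polynomial $\pi$, and choose $T$ to maximize the multiplicity of $\pi$ in $\prod_{k\in T}p_k$. Let $k\notin T$. On every edge of the path in $T$ joining the ends of $k$, the multiplicity of $\pi$ is at least its multiplicity in $p_k$, since otherwise an exchange would improve $T$. Hence the graph and $T$ have the same splines after localization at $\pi$.

Choose a root of $T$. The splines of $T$ have a basis consisting of $\bm1$ and, for each $k\in T$, the vector equal to $p_k$ on the vertices that $k$ separates from the root and to zero elsewhere. This basis is triangular, with determinant $\pm\prod_{k\in T}p_k$. Thus $\pi$ has the asserted multiplicity.
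\end{proof}

\section{Kirchhoff's Laws on Open Graphs}

Let $\Vb=\{1,\dots,n\}$, with $n\ge2$, be the set of \emph{boundary vertices}, or terminals. The other $h=v-n$ vertices are \emph{internal}. The subscripts $\mathrm b$ and $\mathrm{int}$ select the corresponding rows of a vector or matrix. In terms of the edge currents $I$, the edge voltages $V$, the potentials $\psi$ and the injected currents $J$, Kirchhoff's laws read
\begin{equation}\label{kirchhoff}
\Bb I=J,\qquad \Bi I=0,\qquad V=B^T\psi .
\end{equation}
For resistors, their solution is classical.

\begin{lemma}[\cite{DB,vdS}]\label{resistive}
Let $\Gamma$ be a diagonal matrix of positive conductances. Then $\Bi\Gamma\Bi^T$ is invertible, so there is a unique $H\in\R^{v\times n}$ with
\[
H_{\mathrm b}=\Id,\qquad \Bi\Gamma B^TH=0 .
\]
The entries of $H$ lie in $[0,1]$, and $H\bm1=\bm1$. The matrix $Y=\Bb\Gamma B^TH$ is the Laplacian of a connected graph on $\Vb$ with positive weights.
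\end{lemma}

Column $j$ of $H$ lists the potentials when terminal $j$ is held at $1$ and the other terminals at $0$. The rows of $H$ place the vertices in the simplex spanned by $\delta_1,\dots,\delta_n$, with each internal vertex at a weighted average of its neighbors. This is the barycentric drawing of Tutte \cite{Tutte}.

\section{Main Result}

The following notions are those of \cite{CT}, written with polynomials in place of coefficient vectors.

\begin{definition}
A \emph{generalized electrical network} $\N$ of order $\nu$ is a graph $\G$ with boundary $\Vb$, together with polynomials $p_k,q_k\in\R_\nu^+[s]$ for each edge. With $P=\diag(p_k)$ and $Q=\diag(q_k)$, its constitutive relations are
\begin{equation}\label{constitutive}
P(D)I=Q(D)V .
\end{equation}
Its \emph{terminal behavior} $\mathcal B_\N$ is the set of pairs $(\psi_{\mathrm b},J)$ that extend to a solution of \eqref{kirchhoff} and \eqref{constitutive}. A \emph{reduction} of $\N$ is a generalized electrical network $\hat\N$, of any order, with boundary $\Vb$, no internal vertices, and $\mathcal B_{\hat\N}=\mathcal B_\N$.
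\end{definition}

\begin{problem}[Kron reduction \cite{CT}]\label{problem}
Given $\N$ of order $\nu$, does it have a reduction of order $\nu$ with at most $\mu$ edges between any two vertices?
\end{problem}

The parameter $\mu\ge1$ is implicit in \cite{CT}. Edges there are ordered pairs of vertices, which gives $\mu=2$, while the customary Kron reduced graph has $\mu=1$. Our results cover both conventions.

For $s>0$ we apply Lemma~\ref{resistive} to $\Gamma=Q(s)P(s)^{-1}$. This defines matrices $H$ and $Y$ of rational functions of $s$. We put
\[
F=P^{-1}B^TH,\qquad\text{so that}\qquad Y=\Bb QF,
\]
and we let $y_{ij}=-Y_{ij}$ for $i\ne j$. These are the admittances of the classical Kron reduction. They do not determine $\mathcal B_\N$, and the next definition supplies what is missing.

\begin{definition}
A \emph{harmonic spline} of $\N$ is a vector $\varphi\in\R[s]^v$ such that
\begin{equation}\label{harmonic}
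B^T\varphi=Pw,\qquad \Bi Qw=0
\end{equation}
for some $w\in\R[s]^e$. Let $\A=\A(\N)$ be the module of the boundary values $\varphi_{\mathrm b}$ of the harmonic splines. For $i\neq j$ we define
\[
m_{ij}=\gcd\{a_i-a_j: a\in\A\},\qquad \chi=\det\A .
\]
\end{definition}

Since $\Bi QP^{-1}\Bi^T$ is invertible over $\R(s)$, equations \eqref{harmonic} are equivalent to $\varphi=H\varphi_{\mathrm b}$ and $w=F\varphi_{\mathrm b}$. If $\varphi_{\mathrm b}$ and $w$ are polynomial, then so is $\varphi$, because $\G$ is connected. Therefore
\begin{equation}\label{Aformula}
\A=\{a\in\R[s]^n: Fa\text{ is polynomial}\}.
\end{equation}
In particular $\A$ contains $g\,\R[s]^n$ for any common denominator $g$ of $F$. Thus $\A$ has rank $n$, and $m_{ij}$ and $\chi$ are well defined and nonzero.

\begin{lemma}\label{laws}
Let the columns of $\Phi$ be a basis of $\A$. Then $Y\Phi$ is polynomial, and $\mathcal B_\N$ is the solution set of
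\begin{equation}\label{kernel}
\Phi(D)^TJ=(Y\Phi)(D)^T\psi_{\mathrm b}.
\end{equation}
Two networks with boundary $\Vb$ have the same terminal behavior if and only if they have the same matrix $Y$ and the same module $\A$.
\end{lemma}

\begin{proof}
After the substitution $V=B^T\psi$, the network equations are $PI-QB^T\psi=0$, $\Bb I-J=0$ and $\Bi I=0$, where $s$ acts as $D$. Their combination with polynomial multipliers $w$, $-\varphi_{\mathrm b}$ and $-\varphi_{\mathrm{int}}$ is
\[
(Pw-B^T\varphi)^TI-(BQw)^T\psi+\varphi_{\mathrm b}^TJ=0 .
\]
The variables $I$ and $\psi_{\mathrm{int}}$ drop out exactly when \eqref{harmonic} holds, and in that case $\Bb Qw=Y\varphi_{\mathrm b}$. By Lemma~\ref{behaviors}, the linear constant coefficient equations valid on $\mathcal B_\N$ are therefore exactly
\[
a(D)^TJ=(Ya)(D)^T\psi_{\mathrm b},\qquad a\in\A,
\]
and $\mathcal B_\N$ is their solution set. Conversely, this family of equations determines $\A$, and it determines $Y$ because $\A$ has rank $n$.
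\end{proof}

Setting $\psi_{\mathrm b}=0$ in \eqref{kernel} shows the physical meaning of the invariants. When the terminals are short-circuited, the possible currents $J$ form a space of dimension $\deg\chi$. A current $f$ can enter at $i$ and leave at $j$, with no current at the other terminals, if and only if $m_{ij}(D)f=0$.

\begin{theorem}\label{main}
Let $\N$ be a generalized electrical network. A generalized electrical network $\hat\N$ on $\Vb$, with no internal vertices and with edge polynomials $\hat p_k,\hat q_k$, is a reduction of $\N$ if and only if:
\begin{enumerate}
\item[(a)] for all $i\neq j$, we have $y_{ij}=\sum\hat q_k/\hat p_k$, where the sum is over the edges joining $i$ and $j$;
\item[(b)] $\hat p_k$ divides $m_{ij}$ whenever $k$ joins $i$ and $j$;
\item[(c)] $\lcm_T\prod_{k\in T}\hat p_k=\chi$, where $T$ ranges over the spanning trees of $\hat\N$.
\end{enumerate}
Consequently, Problem~\ref{problem} is solvable if and only if each nonzero $y_{ij}$, $i<j$, can be written as a sum of at most $\mu$ quotients of elements of $\R^+_\nu[s]$, not necessarily in lowest terms, in such a way that the denominators satisfy {\rm(b)} and {\rm(c)}.
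\end{theorem}

\begin{proof}
Since $\hat\N$ has no internal vertices, its matrix $\hat Y$ is the Laplacian with weights $\hat q_k/\hat p_k$, and $\hat\A=\A(\hat\N)$ is the module of all its splines. Thus (a) says that $\hat Y=Y$. Condition (b) says that every element of $\A$ is a spline of $\hat\N$, that is, $\A\subseteq\hat\A$. Given this inclusion, equality holds if and only if $\det\hat\A=\chi$, which is (c) by Lemma~\ref{splinedet}. The first assertion now follows from Lemma~\ref{laws}.

For the second assertion, introduce one edge for each quotient. The resulting graph is connected by Lemma~\ref{resistive}. A reduction has no edge joining $i$ and $j$ when $y_{ij}=0$, because every term in (a) is positive for $s>0$.
\end{proof}

The criterion is a finite test. Each $m_{ij}$ has finitely many monic divisors, and once the denominators are chosen, (a) is a linear feasibility problem for the coefficients of the numerators. The proof also shows that, under (b), the left side of (c) divides $\chi$, so only the degrees need to be compared.

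We next identify a class of networks, larger than the homogeneous ones, for which the test reduces to linear algebra.

\begin{theorem}\label{linear}
Suppose that there are a constant matrix $W\in\R^{e\times n}$, a polynomial matrix $X\in\R[s]^{v\times n}$ and a monic polynomial $\tilde p$ such that
\begin{equation}\label{cond}
P(s)W=B^TX(s),\qquad \Bi Q(s)W=0,\qquad X_{\mathrm b}(s)=\tilde p(s)\,\Id .
\end{equation}
Then $m_{ij}=\tilde p$ for all $i\ne j$, and Problem~\ref{problem} is solvable with $\mu=1$. Each pair with $y_{ij}\neq0$ is joined by an edge with $\hat p=\tilde p$ and $\hat q=-(\Bb QW)_{ij}$.

Conversely, suppose that every $p_k$ has degree $\nu$ and that $\N$ has a reduction of order $\nu$ whose polynomials $\hat p_k$ are all proportional. Then \eqref{cond} has a solution.
\end{theorem}

\begin{proof}
The columns of $X$ are harmonic splines, so $X=\tilde pH$ and $W=\tilde pF$. For $c\in\R^n$, we have $Wc=0$ if and only if $Hc$ takes the same value at all vertices, which means that $c$ is a multiple of $\bm1$. The row space of $W$ is therefore spanned by the vectors $\delta_i-\delta_j$, and \eqref{Aformula} gives
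\[
\A=\{a\in\R[s]^n:\tilde p\text{ divides }a_i-a_j\text{ for all }i,j\}.
\]
Hence $m_{ij}=\tilde p$ and $\chi=\tilde p^{\,n-1}$. Also $\tilde pY=\Bb QW$. The proposed network thus satisfies (a), (b) and (c), and it remains to show that its polynomials lie in $\R^+_\nu[s]$.

Fix $s_0>0$ with $\tilde p(s_0)>0$, and fix a terminal $j$. Let $k$ be an edge joining a terminal $i\ne j$ to a vertex $u$. Then
\[
-B_{ik}W_{kj}\,p_k(s_0)=X_{uj}(s_0)-X_{ij}(s_0)=\tilde p(s_0)H_{uj}(s_0)\ge0 .
\]
So $\hat q=-\sum_kB_{ik}W_{kj}q_k$ is a nonnegative combination of the $q_k$.

Now consider the potentials $X(s_0)\delta_j$. Since $Y_{jj}(s_0)>0$, the terminal $j$ has a neighbor of strictly lower potential. By the current law, an internal vertex with a neighbor of higher potential also has one of lower potential. There is thus a path from $j$ to another terminal along which the potential strictly decreases. Summing the first equation of \eqref{cond} along this path gives $\tilde p=\sum_k|W_{kj}|\,p_k$, where $k$ runs over the path. Hence $\tilde p\in\R^+_\nu[s]$.

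For the converse, let $\tilde p$ be the monic polynomial proportional to the $\hat p_k$. Each $\tilde p\,\delta_j$ is a spline of $\hat\N$, and so belongs to $\A$ by Lemma~\ref{laws}. Thus $X=\tilde pH$ and $W=\tilde pF$ are polynomial and satisfy \eqref{cond}. By Lemma~\ref{resistive},
\[
|W_{kj}(s)|\le \tilde p(s)/p_k(s)\qquad\text{for } s>0 .
\]
The right side is bounded as $s\to\infty$, so $W$ is constant.
\end{proof}

Any solution of \eqref{cond} has $\deg X\le\nu$, so \eqref{cond} is a finite system of linear equations, to be solved with $\tilde p\ne0$. It contains the main theorem of \cite{CT}. Indeed, if $p_k=\lambda_k\tilde p$ and $q_k=\gamma_k\tilde q$, then $H$ is constant, and we may take $X=\tilde pH$ and $W=\diag(\lambda_k)^{-1}B^TH$.

Condition \eqref{cond} has a geometric reading in the language of \cite{Whiteley}. Each coefficient of $X$ is a drawing of $\G$ in which edge $k$ is parallel to row $k$ of $W$. The coefficients of $P$ give the edge lengths of these parallel drawings, and the coefficients of $Q$ give forces along the edges that balance at the internal vertices. In the homogeneous case, all the drawings are multiples of one another, and so are all the systems of forces.

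The search over denominators in Theorem~\ref{main} cannot in general be replaced by an efficient test, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{complexity}
Fix $\nu$ and $\mu\in\{1,2\}$, and consider networks with rational coefficients.
\begin{enumerate}
\item[(i)] If $\nu\le1$, Problem~\ref{problem} is decidable in polynomial time.
\item[(ii)] If $\nu\ge2$, it is NP-hard, even when $\G$ has no parallel edges and each edge is an RLC component with coprime $p_k$ and $q_k$ of degree at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Networks of order zero are homogeneous, so let $\nu=1$. The matrices $F$ and $Y$, and a common denominator $g$ of $F$, are computable in polynomial time. By \eqref{Aformula}, $\A/g\R[s]^n$ is the solution space of a rational linear system in $n\deg g$ unknowns. Gaussian elimination yields a triangular basis of $\A$, and hence $m_{ij}$ and $\chi$. The real roots of these polynomials can be isolated and compared in polynomial time.

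We scale every denominator to be $1$ or $s-\lambda$ with $\lambda\le0$, and we count poles on the Riemann sphere. Each quotient in (a) is either a positive constant or has a single simple pole, which determines its denominator. We first test whether each nonzero $y_{ij}$ has a representation satisfying (a) and (b). It must have at most $\mu$ poles, all simple, and the finite ones must be nonpositive roots of $m_{ij}$. With at most one pole this suffices, because a rational function of degree at most one that is finite and positive on $(0,\infty)$ can be written in lowest terms with nonnegative coefficients. With two poles the denominators are determined. The numerators are then subject to a linear feasibility problem in four unknowns, over a field of degree at most two over $\mathbb Q$. If some pair fails the test, we reject.

Otherwise, put $c_{ij}=\mu$ if $y_{ij}$ is a nonzero constant. Put $c_{ij}=1$ if $\mu=2$, $y_{ij}$ has exactly one pole, and $\inf_{s>0}y_{ij}(s)>0$. Put $c_{ij}=0$ in all other cases. We claim that the possible sets of roots of the denominators between $i$ and $j$ are exactly the following: the finite poles of $y_{ij}$, together with at most $c_{ij}$ other nonpositive roots of $m_{ij}$.

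The claim is clear if $y_{ij}$ is constant or has $\mu$ poles. In the remaining case, $\mu=2$ and $y_{ij}$ has one pole. Suppose that a denominator $s-\lambda$ occurs and that $\lambda$ is not this pole. The other quotient must carry the pole, so it is regular at $\lambda$. The quotient with denominator $s-\lambda$ is then a constant $\varepsilon>0$, and $\inf_{s>0} y_{ij}\ge\varepsilon$. Conversely, for $0<\varepsilon<\inf_{s>0} y_{ij}$ we may use the quotients $y_{ij}-\varepsilon$ and $\varepsilon(s-\lambda)/(s-\lambda)$. This proves the claim.

Let $E_\lambda$ be the set of pairs that carry the denominator $s-\lambda$, and let $E^0_\lambda$ be the set of pairs for which $\lambda$ is a pole of $y_{ij}$. The left side of (c) has degree $\sum_\lambda\rank E_\lambda$, where the rank is that of the graphic matroid. We must maximize this sum and compare it with $\deg\chi$. Additional roots that do not raise a rank can be omitted. The maximum is therefore $\sum_\lambda\rank E_\lambda^0$ plus the largest number of additional choices $(\{i,j\},\lambda)$ that are independent in two matroids. The first allows at most $c_{ij}$ choices for each pair. The second is the direct sum, over $\lambda$, of the graphic matroids with $E^0_\lambda$ contracted. This is a matroid intersection problem, which is solvable in polynomial time \cite{Edmonds}.

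(ii) We reduce from the following balancing problem. We are given a simple graph $\G_0$ without isolated vertices, with edge weights in $\{1,2\}$ and vertex capacities $c_u\in\{0,1,2\}$. We must assign each edge to one of its ends so that the weight assigned to each $u$ is at most $c_u$.

This problem is NP-hard \cite{AJMOZ,EKS}, and we recall why. Satisfiability is NP-hard when each clause has at most three literals and each literal occurs at most twice \cite{Tovey}. Take a vertex of capacity $2$ for each literal and one of capacity $|C|-1$ for each clause $C$. Join opposite literals by an edge of weight $2$, and join each clause to its literals by edges of weight $1$. Regard a literal as false when it receives the edge of weight $2$. The remaining edges can then be assigned exactly when every clause has a true literal.

Given $\G_0$, we build a network whose terminals are the vertices of $\G_0$ and one more vertex $o$. It is a union of stars, each with its own internal center. For each edge $\{u,u'\}$ of $\G_0$ we take a star with leaves $\{o,u,u'\}$ and give it the weight of that edge. For each vertex $u$ we take $\mu\nu-c_u$ \emph{padding} stars of weight $1$ with leaves $\{o,u\}$. Number the stars $t=1,2,\dots$, and let $U_t$ be the set of leaves of star $t$. Put $g_t=s+t$ if its weight is $1$, and $g_t=s^2+s+t$ if its weight is $2$. These polynomials are distinct and irreducible over $\R$. Every edge of star $t$ has $p_k=q_k=g_t$.

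All admittances equal $1$. Hence $y_{ij}$ is a positive constant if $i$ and $j$ lie in a common $U_t$, and is zero otherwise. The value of a harmonic spline at a center is the mean of its values at the leaves. So $a\in\A$ if and only if, for every $t$, the entries of $a$ on $U_t$ are congruent modulo $g_t$. In particular $\bigl(\prod_{t:\,i\in U_t}g_t\bigr)\delta_i\in\A$. Moreover, $\A$ is the module of splines of a union of cliques on the sets $U_t$, labeled by the $g_t$. With Lemma~\ref{splinedet}, these facts give
\[
m_{ij}=\prod_{t:\ i,j\in U_t}g_t,\qquad \chi=\prod_tg_t^{|U_t|-1}.
\]
Under (b), condition (c) thus says that, for every $t$, the edges whose denominators are divisible by $g_t$ connect $U_t$.

Suppose that Problem~\ref{problem} is solvable. If $U_t=\{o,u,u'\}$, then $g_t$ divides a denominator between $o$ and one of $u,u'$, and we assign the edge $\{u,u'\}$ to such an end. The denominators between $o$ and $u$ have total degree at most $\mu\nu$, of which $\mu\nu-c_u$ is taken by the padding stars. The weight assigned to $u$ is therefore at most $c_u$.

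Conversely, suppose that an assignment exists. For $U_t=\{o,u,u'\}$, join $u$ and $u'$ by one edge with denominator $g_t$. No pair is used twice, since $\G_0$ is simple. For each $u$, collect the factors $g_t$ of its padding stars and of the edges assigned to it. Their total degree is at most $\mu\nu$, and at most one of them is quadratic. Since $\nu\ge2$, they can be grouped into $\mu$ products, possibly empty, of degree at most $\nu$. We use these as the denominators between $o$ and $u$. Conditions (b) and (c) hold, and (a) holds when the numerators are suitable positive constant multiples of the denominators.

Finally, replace each edge with $(p,q)=(g_t,g_t)$ by two edges in series, with $(p,q)=(s,g_t)$ and $(p,q)=(g_t-s,g_t)$. Adding their relations gives $g_t(D)I=g_t(D)V$. Every solution of this equation arises in this way, since we can solve $g_t(D)V_1=DI$ and put $V_2=V-V_1$. The terminal behavior is therefore unchanged. The new pairs are coprime, and their admittances are $1+t/s$, $1+s/t$, $s+1+t/s$ and $1+s/(s^2+t)$. These are RLC components.
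\end{proof}

Our first example shows that a reduction may involve a time constant that does not occur in the original network.

\begin{example}\label{three}
Let $\alpha=1/(s+1)$ and $\beta=1/(s+3)$. Join one internal vertex to terminal $1$ by two RL edges of admittances $\alpha$ and $\beta$. Join it to terminals $2$ and $3$ by RL edges of admittances $2\alpha$ and $2\beta$, respectively. The $Y$ to $\Delta$ formulas give
\[
y_{12}=\frac{2}{3(s+1)},\qquad y_{23}=\frac{2}{3(s+2)},\qquad y_{13}=\frac{2}{3(s+3)} .
\]
By Corollary~\ref{RL} below, the triangle of these three RL edges is a reduction. Condition \eqref{cond} fails, since the $y_{ij}$ have no common denominator of degree one.
\end{example}

The second example shows that \eqref{hom} is the weakest hypothesis on a collection of components that guarantees a reduction for every network built from copies of them.

\begin{example}
Take any two components $(p,q)$ and $(p',q')$, with admittances $y=q/p$ and $y'=q'/p'$. Join an internal vertex to terminals $1,2$ by copies of the first, and to terminals $3,4$ by copies of the second. The vector with boundary values $(p,-p,0,0)$ and value $0$ at the center is a harmonic spline. Hence $m_{1j}$ divides $p$ for every $j\neq1$.

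Suppose that a reduction $\hat\N$ of some order exists. By (b), $p\,\delta_1$ belongs to $\A(\hat\N)=\A$. The corresponding harmonic spline has the value $\eta p$ at the center, where $\eta=y/(2y+2y')$. The edge to terminal $2$ shows that $\eta$ is a polynomial. Since $0<\eta<1$ for $s>0$, it is a nonzero constant, so $y$ and $y'$ are proportional. The edge to terminal $3$ then shows that $p'$ divides $p$, and by symmetry $p$ divides $p'$. Thus \eqref{hom} holds.
\end{example}

\section{Application to RL Circuits and Radial Power Networks}

An \emph{RL network} has $\nu=1$, $q_k=1$ and $p_k=r_k+\ell_ks$, with $r_k\ge0$ and $\ell_k>0$. This is the usual model of a network of short transmission lines. It is homogeneous when all the ratios $r_k/\ell_k$ agree.

\begin{corollary}\label{RL}
Two RL networks with the same matrix $Y$ have the same terminal behavior. For an RL network, Problem~\ref{problem} is solvable if and only if every nonzero $y_{ij}$ is a sum of at most $\mu$ terms $c/(s+\tau)$ with $c>0$ and $\tau\ge0$.
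\end{corollary}

\begin{proof}
As in \cite{SDDG}, let the columns of $K$ be a basis of $\ker\Bi$ such that $K^T\diag(\ell)K=\Id$ and $K^T\diag(r)K$ is diagonal. Let $K_\tau$ collect the columns with diagonal entry $\tau$, and put $C_\tau=\Bb K_\tau$. From $\Bi F=0$ and $K^TPF=K^T\Bb^T$ we obtain
\[
F=\sum_\tau\frac{K_\tau C_\tau^T}{s+\tau},\qquad Y=\sum_\tau\frac{C_\tau C_\tau^T}{s+\tau}.
\]
If $a$ and $Ya$ are polynomial, then $C_\tau C_\tau^Ta(-\tau)=0$ for every $\tau$. Hence $C_\tau^Ta(-\tau)=0$, and $Fa$ is polynomial. Thus $\A=\{a\in\R[s]^n:Ya\text{ is polynomial}\}$, and the first assertion follows from Lemma~\ref{laws}.

It follows that the stated condition is sufficient. It is also necessary. Indeed, $y_{ij}(s)\to0$ as $s\to\infty$, so each of the positive terms in (a) tends to zero and has the form $c/(s+\tau)$.
\end{proof}

We can also describe all the resistances for which the conclusion of \cite{CT} holds. Let $H_\ell$ be the barycentric drawing with conductances $1/\ell_k$.

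\begin{corollary}\label{drawing}
An RL network has a homogeneous RL reduction if and only if there are $X_0\in\R^{v\times n}$ and $\tau\in\R$ with
\begin{equation}\label{parallel}
B^TX_0=\diag(r_k/\ell_k)\,B^TH_\ell,\qquad (X_0)_{\mathrm b}=\tau\,\Id .
\end{equation}
For fixed inductances, the vectors $r\in\R^e$ for which \eqref{parallel} is solvable form a linear space that contains $\ell$ and has dimension at least $e+1-(n-1)(e-h)$.
\end{corollary}

\begin{proof}
Let $W=\diag(\ell)^{-1}B^TH_\ell$. If \eqref{parallel} holds, then $W$, $X=X_0+sH_\ell$ and $\tilde p=s+\tau$ solve \eqref{cond}. The reduction given by Theorem~\ref{linear} is a homogeneous RL network. Conversely, such a reduction yields a solution of \eqref{cond} with $\tilde p=s+\tau$ and $X=X_0+sX_1$, as in the proof of that theorem. The coefficients of $s$ give $X_1=H_\ell$, by the uniqueness in Lemma~\ref{resistive}. The constant coefficients then give \eqref{parallel}.

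Let the columns of $K$ be a basis of $\ker\Bi$, which has dimension $e-h$. Equation \eqref{parallel} is solvable with $\tau=0$ exactly when $K^T\diag(r)W=0$. Since $W$ has rank $n-1$, this imposes at most $(n-1)(e-h)$ independent conditions on $r$. The vector $r=\ell$ solves \eqref{parallel} with $\tau=1$. It violates those conditions, because the columns of $W\neq0$ lie in $\ker\Bi$ and $\diag(\ell)$ is positive definite. This gives the extra dimension.
\end{proof}

For instance, take any graph with three terminals of degree one and $h$ internal vertices of degree three, with any positive inductances. Then $2e=3h+3$, and the space in Corollary~\ref{drawing} has dimension at least $(h-1)/2$. Its points near $\ell$ are positive resistance vectors, whereas the homogeneous networks occupy a single ray. So for $h\ge5$ every such graph carries inhomogeneous networks that reduce exactly.

Radial networks behave differently. The next result applies to RL lines, and also to series RLC lines with a capacitor on every edge, for which $q_k=s$.

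\begin{corollary}\label{tree}
Let $\G$ be a tree with no vertex of degree two, let $\Vb$ be its set of leaves, and let the $q_k$ be proportional. Then $\N$ has a reduction of some order, with any number of parallel edges, if and only if $\N$ is homogeneous.
\end{corollary}

\begin{proof}
Sufficiency is the theorem of \cite{CT}. For necessity, scale the relations so that $q_k=q$ for all $k$. Since $\G$ is a tree, every polynomial $w$ with $\Bi w=0$ occurs in \eqref{harmonic}. Let $k$ lie on the path joining the leaves $i$ and $j$. Because internal vertices have degree at least three, some path between two leaves contains $k$ and no other edge of that path. The unit flow along it gives a harmonic spline with $\varphi_i-\varphi_j=\pm p_k$. Hence
\begin{equation}\label{divides}
m_{ij}\text{ divides }p_k\text{ for every edge $k$ on the path from $i$ to $j$.}
\end{equation}

Suppose that a reduction exists, and let $k(j)$ be the edge at the leaf $j$. By (b) and \eqref{divides}, $p_{k(j)}\delta_j$ is a spline of the reduction and so belongs to $\A$. Thus $w=p_{k(j)}F\delta_j$ is polynomial. For $s>0$, the vector $w(s)$ is a positive multiple of the current in a resistive tree with $j$ at potential $1$ and the other leaves grounded. This current is nonzero on every edge and flows away from $j$. Therefore
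\[
0<|w_k(s)|\le|w_{k(j)}(s)|\le1\qquad\text{for all $k$ and all } s>0,
\]
where the last inequality follows from Lemma~\ref{resistive}. So $w$ is constant and has no zero entry.

Summing the potential drops along a path from $j$ to another leaf $i$ gives $p_{k(j)}=\sum|w_k|\,p_k$. Every edge lies on such a path, so $\deg p_k\le\deg p_{k(j)}$ for all $k$. Moreover $y_{ij}=|w_{k(i)}|\,q/p_{k(j)}$. Since $Y$ is symmetric, all the $p_{k(j)}$ are proportional to one monic polynomial $\tilde p$. Then $\tilde pF$ is constant, so \eqref{cond} holds, and $m_{ij}=\tilde p$ by Theorem~\ref{linear}. By \eqref{divides}, $\tilde p$ divides every $p_k$. The degree bound now shows that every $p_k$ is proportional to $\tilde p$.
\end{proof}

In particular, a $Y$ circuit of three RL lines whose ratios $r_k/\ell_k$ are not all equal has no equivalent $\Delta$ circuit of any order. For $p_k=s+k$, $k=1,2,3$, the phasor formulas produce a triangle of order two with the common denominator $3s^2+12s+11$. This triangle has the same admittance matrix as the $Y$ circuit. Its short-circuit currents, however, form a space of dimension four, while those of the $Y$ circuit form a space of dimension two.

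\begin{thebibliography}{99}

\bibitem{AS} S. Alt{\i}nok and S. Sar{\i}o\u{g}lan, \emph{Basis criteria for generalized spline modules via determinant}, arXiv:1903.08968.

\bibitem{AJMOZ} Y. Asahiro, J. Jansson, E. Miyano, H. Ono and K. Zenmyo, \emph{Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree}, J. Comb. Optim. 22 (2011), 78--96.

\bibitem{CT} S. Y. Caliskan and P. Tabuada, \emph{Kron reduction of generalized electrical networks}, arXiv:1207.0563. Journal version: \emph{Towards Kron reduction of generalized electrical networks}, Automatica 50 (2014), 2586--2590.

\bibitem{DJDH} S. V. Dhople, B. B. Johnson, F. D\"orfler and A. O. Hamadeh, \emph{Synchronization of nonlinear circuits in dynamic electrical networks with general topologies}, IEEE Trans. Circuits Syst. I 61 (2014), 2677--2690.

\bibitem{DB} F. D\"orfler and F. Bullo, \emph{Kron reduction of graphs with applications to electrical networks}, IEEE Trans. Circuits Syst. I 60 (2013), 150--163.

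\bibitem{EKS} T. Ebenlendr, M. Kr\v{c}\'al and J. Sgall, \emph{Graph balancing: a special case of scheduling unrelated parallel machines}, Algorithmica 68 (2014), 62--80.

\bibitem{Edmonds} J. Edmonds, \emph{Matroid intersection}, Ann. Discrete Math. 4 (1979), 39--49.

\bibitem{FTRF} A. Floriduz, M. Tucci, S. Riverso and G. Ferrari-Trecate, \emph{Approximate Kron reduction methods for electrical networks with applications to plug-and-play control of AC islanded microgrids}, IEEE Trans. Control Syst. Technol. 27 (2019), 2403--2416.

\bibitem{GPT} S. Gilbert, S. Polster and J. Tymoczko, \emph{Generalized splines on arbitrary graphs}, arXiv:1306.0801.

\bibitem{HB} T. H. Hughes and E. H. Branford, \emph{Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day}, arXiv:2102.08855.

\bibitem{Oberst} U. Oberst, \emph{Multidimensional constant linear systems}, Acta Appl. Math. 20 (1990), 1--175.

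\bibitem{PW} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}, Springer, 1998.

\bibitem{vdS} A. J. van der Schaft, \emph{Characterization and partial synthesis of the behavior of resistive circuits at their terminals}, Systems Control Lett. 59 (2010), 423--428.

\bibitem{SDDG} M. K. Singh, S. Dhople, F. D\"orfler and G. B. Giannakis, \emph{Time-domain generalization of Kron reduction}, arXiv:2203.12084.

\bibitem{Tovey} C. A. Tovey, \emph{A simplified NP-complete satisfiability problem}, Discrete Appl. Math. 8 (1984), 85--89.

\bibitem{Tutte} W. T. Tutte, \emph{How to draw a graph}, Proc. London Math. Soc. (3) 13 (1963), 743--767.

\bibitem{VW} E. I. Verriest and J. C. Willems, \emph{The behavior of linear time invariant RLC circuits}, Proc. 49th IEEE Conference on Decision and Control, 2010.

\bibitem{Whiteley} W. Whiteley, \emph{Some matroids from discrete applied geometry}, Contemp. Math. 197 (1996), 171--311.

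\end{thebibliography}

\end{document}
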